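# Stochastic Sequential Assignment With Misspecified Arrival Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who may accept $n$ jobs from a Poisson stream does best by following Albright's critical curves, which are computed from a forecast of the arrival rate. We ask what fraction of the optimal reward the curves retain when the true rate varies within a factor $K$ of the forecast. For one worker we find the exact worst case, which is asymptotic to $e/K$. In the limit of many workers, the exact worst case over fixed value distributions is $1-(K-1)K^{-K/(K-1)}$, even if an adaptive adversary controls the rate. For every $n$ and every deterministic rate the fraction is at least $1/K$. We also determine the asymptotic shape of the curves, which is governed by a logarithmic mean.

## 1 Introduction

A team that reviews alerts by hand can take on only so many in a day, and must commit to each before seeing the rest. Its selection rule is tuned on past traffic. Holidays, outages and attacks all change the volume of that traffic, often before the rule can be refitted.

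When the arrival rate and value distribution are known, the optimal rule compares each job with a *critical curve* [Albright, 1974]. The NPSA algorithm of [Dervovic et al., 2021] learns these curves from data. Its authors also froze the curves and multiplied the arrival rate by a constant (their Figure 2). With exponential values, a tenfold error cost up to 60% of the reward, and surges did less harm than slowdowns. Their perturbation bound (their Lemma 4) grows exponentially with the expected number of arrivals, so it cannot account for this experiment.

In this paper we ask how much of this robustness survives for arbitrary value distributions, when the true rate may also move over time within a factor $K$ of the forecast. We obtain: *i.* a guarantee of $1/K$ for every number of workers; *ii.* the exact worst case for one worker; *iii.* the asymptotic number of workers that the curves hold back from a job of any given value; and *iv.* the exact worst case for many workers. For example, a large team keeps three quarters of the offline reward even if an adversary may halve or double the traffic at will.

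**Related Work.** The closest guarantees concern *horizon uncertainty*. When the number of requests lies in a window whose endpoints have ratio $K^2$, [Balseiro et al., 2022] show that allocation algorithms optimal for a known horizon cannot guarantee more than $1/K$. They reach order $1/\ln K$ with algorithms designed to hedge. Our decision-maker sees a deadline, and we study the policy that is exactly optimal under the forecast. In [Chen and Farias, 2013], re-optimised pricing heuristics are analysed under Gaussian market-size processes. Errors in the value distribution are treated in [Dütting and Kesselheim, 2019].

For atomless values, our limiting dynamics are those of the familiar *re-solving* rule [Maglaras and Meissner, 2006]. For discrete values, linear switching curves were proposed by [Hodge, 2008], and bounded regret for such policies is proved in [Arlotto and Gurvich, 2019; Banerjee et al., 2024]. The idea of a linear curve comes from those works. Theorem 3 gives the asymptotic slope of the optimal curve, for which we know of no earlier proof.

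## 2 Problem Setup

Jobs are forecast to arrive on $[0,T]$ with Poisson intensity $\lambda(t)>0$, and each of $n$ workers can accept one job. Values are independent copies of a nonnegative random variable $X$ with cdf $F$ and mean $0<\mu<\infty$. We allow atoms, since NPSA uses an empirical distribution. Write $\overline F=1-F$ and let $\phi(y)=\mathbb E(X-y)_+$ be the mean shortage function.

We measure time by the forecast number of jobs still to come, $s=\int_t^T\lambda$. It runs from $\Lambda=\int_0^T\lambda$ down to $0$. The critical curves then solve

$$y_k'(s)=\phi(y_k(s))-\phi(y_{k-1}(s)),\qquad y_k(0)=0,\qquad \phi(y_0):=0. \tag{1}$$

With $k$ workers free at time $s$, a job is accepted if its value exceeds $y_k(s)$.

**Definition 1 (Shift).** Let $K>1$. Under a *$K$-shift*, jobs arrive at $c(s)\in[1/K,K]$ times the forecast intensity, with values still drawn from $F$ independently of the past. The shift is *deterministic* if $c$ is a fixed measurable function, and *adaptive* if $c$ is any predictable process.

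Let $r(c)$ be the expected reward of the unchanged curves under the shift. Let $r^{\rm off}(c)$ be the expected sum of the $n$ largest values that arrive. For a deterministic shift, let $r^\star(c)\le r^{\rm off}(c)$ be the expected reward of the best online policy that knows $c$.

## 3 Robustness of the Critical Curves

Put $V_k=y_1+\dots+y_k$, $w_k=\phi(y_k)=V_k'$ and $q_k=\overline F(y_k)$. Let $Z(s)$ be the number of free workers. We begin with some standard facts. Complete proofs of all statements are in the Supplementary Material.

**Lemma 1.** *The curves $y_k(s)$ increase in $s$ and decrease in $k$. Each $V_k$ is concave, $q_k>0$, and $w_k'=-q_k(w_k-w_{k-1})$ almost everywhere. For a deterministic shift, $r^\star(c)=V_n(\int_0^\Lambda c)$. If the functions $\Psi_k$ are Lipschitz, with $\Psi_0\equiv0$ and $\Psi_k(0)=0$, then*

$$r(c)=\Psi_n(\Lambda)+\mathbb E\int_0^\Lambda\big[c\,w_Z+c\,q_Z(y_Z-\Psi_Z+\Psi_{Z-1})-\Psi_Z'\big]\mathbf 1_{Z\ge1}\,ds. \tag{2}$$

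### 3.1 Any Number of Workers

A shift can both lower the reward and raise the optimum. The two effects together cost at most one factor of $K$.

**Theorem 1.** *For all $n$, $\Lambda$, $F$ and every deterministic $K$-shift, $r(c)\ge r^\star(c)/K$.*

*Proof Sketch.* Apply (2) to a difference of two value functions, the second running on a clock that advances only during slowdowns. ∎

### 3.2 A Single Worker

**Theorem 2.** *Let $n=1$. The infimum of $r(c)/r^\star(c)$ over $\Lambda$, $F$ and deterministic $K$-shifts is*

$$\rho_1(K)=\min_{\ell>0}\frac{1-e^{-K\ell}}{1-e^{-\ell}+(K-1)\ell e^{-\ell}}.$$

*It is approached with $c\equiv K$. Moreover, $1/\rho_1(K)=1+\psi(K)(K-1)^2/K$, where $\psi$ is nondecreasing, exceeds $0.32$, and tends to $1/e$ as $K\to\infty$.*

*Proof Sketch.* Write the reward and a tangent bound on the optimum as integrals against a common measure, then compare the integrands. ∎

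### 3.3 Asymptotic Shape of the Critical Curves

Let $N_x(s)=\#\{k\ge1:y_k(s)\ge x\}$ be the number of workers held back from a job of value $x$. The *logarithmic mean* is

$$L(p,P)=\int_0^1p^{1-t}P^t\,dt,$$

which equals $(P-p)/\ln(P/p)$ when $p\ne P$.

**Theorem 3.** *If $x>0$ and $\overline F(x)>0$, then*

$$\lim_{s\to\infty}\frac{N_x(s)}{s}=L\big(\mathbb P[X>x],\,\mathbb P[X\ge x]\big).$$

*Proof Sketch.* Whether $y_k(s)$ exceeds $x$ is decided by two competing Poisson large deviations. Their exponents agree at the logarithmic mean. ∎

Let $S$ be the set of positive points in the closure of $\overline F([0,\infty))$. For $\kappa>0$, let $u^-(\kappa)$ and $u^+(\kappa)$ be the least and greatest minimisers of $p-\kappa\ln p$ over $S$. Both are nondecreasing, and both equal $\kappa$ when $\kappa\in S$.

**Lemma 2.** *If $s_i\to\infty$ and $k_i/s_i\to\kappa\in(0,\infty)$, then every limit point of $q_{k_i}(s_i)$ minimises $p-\kappa\ln p$ over $S$.*

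In the limit, then, the curves choose the available acceptance probability under which exactly $k$ further acceptable jobs are most likely.

### 3.4 Many Workers

Now take $\Lambda=\tau n$, and divide time and the number of workers by $n$.

**Definition 2 (Fluid path).** A *fluid path* is a pair of nondecreasing Lipschitz functions $k,\sigma\ge0$ on $[0,\tau]$, with $k(\tau)=1$, $\sigma(0)=0$ and $\sigma'\in[1/K,K]$, such that almost everywhere on $\{k>0\}$,

$$k'=u\sigma',\qquad u^-(k/s)\le u(s)\le u^+(k/s).$$

Here $k$ counts free workers and $\sigma$ counts the jobs actually still to come. The next lemma bounds the number of jobs captured from the top fraction $Q$.

**Lemma 3.** *Let $\rho_\infty(K)=1-(K-1)K^{-K/(K-1)}$. For every fluid path and every $Q\in S$,*

$$G:=\int_{\{k<Qs\}}dk+\int_{\{k\ge Qs\}}Q\,d\sigma\ \ge\ \rho_\infty(K)\min\{1,Q\sigma(\tau)\}.$$

*Proof Sketch.* Below the line $k=Qs$ good jobs are rejected, and above it workers are wasted. Bounding each excursion from the line shows that the two losses cannot both be large. ∎

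This leads to our main result.

**Theorem 4.** *Fix $F$ and $\tau>0$, and let $\Lambda=\tau n$.*

*i. For every sequence of adaptive $K$-shifts $c_n$,*

$$\liminf_{n\to\infty}\frac{r(c_n)}{r^{\rm off}(c_n)}\ge\rho_\infty(K).$$

*ii. If $F$ is atomless, $\tau\ge1$ and $c$ is constant, then*

$$\lim_{n\to\infty}\frac{r(c)}{r^\star(c)}=\frac{\int_0^\infty\int_0^1\min\{c\tau\overline F(x),\,ct^{c-1}\}\,dt\,dx}{\int_0^\infty\min\{c\tau\overline F(x),\,1\}\,dx}. \tag{3}$$

*For $\tau\ge K$, the infimum of (3) over such $F$ equals $\rho_\infty(K)$, both for $c=K$ and for $c=1/K$.*

*Proof Sketch.* By Lemma 2, typical trajectories converge along subsequences to fluid paths. Apply Lemma 3 with $Q=\overline F(x)$ and integrate over $x$. ∎

## 4 Comparison With Experiments

**The Worst Case.** Table 1 evaluates the three guarantees.

| $K$ | 1.1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Any $n$, lower bound $1/K$ | 0.909 | 0.500 | 0.200 | 0.100 |
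| One worker, $\rho_1$ | 0.997 | 0.855 | 0.465 | 0.252 |
| Many workers, $\rho_\infty$ | 0.965 | 0.750 | 0.465 | 0.303 |

*Table 1: Fraction of the optimal reward retained.*

Small errors hurt large teams more: the loss is of order $(K-1)^2$ for one worker, and asymptotic to $(K-1)/e$ for many. Large errors hurt a single worker more, as $\rho_1\sim e/K$ while $\rho_\infty\sim(\ln K)/K$.

For all $K$ we have $\rho_1\le e/K$ (take $\ell=1$) and $1-\rho_\infty\ge(1-1/K)/e$. As a bound uniform in $n$, Theorem 1 is therefore sharp within a factor $e$, both for the fraction retained and for the fraction lost.

**Exponential Values.** For $\tau\ge1$ and $c\tau\ge1$, formula (3) becomes

$$\frac{\ln\tau+2-1/c+\mathbf 1_{c<1}\,\tau^{-c/(1-c)}(1-c)^2/c}{1+\ln(c\tau)}.$$

The parameters $\lambda=500$, $T=2\pi$ and $n=20$ of [Dervovic et al., 2021] give $\tau=50\pi$. The formula then yields losses of 17% at $c=10$ and 55% at $c=0.1$, consistent with their report. The advantage of surges depends on the distribution, however. In the worst case, surges and slowdowns are equally harmful to a large team, and a surge is the worst shift for a single worker.

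## 5 Conclusion

We have found the exact cost of a misspecified arrival rate for one worker and in the limit of many, assuming only that values have a finite mean. The exact constant for each fixed $n\ge2$ remains open. Theorem 4 fixes $F$ and $\tau$ before $n$ grows, and we do not claim that its convergence is uniform in them.

## References

[Albright, 1974] S. C. Albright. Optimal sequential assignments with random arrival times. *Management Science*, 21(1):60–67.

[Arlotto and Gurvich, 2019] A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 9(3):231–260.

[Balseiro et al., 2022] S. Balseiro, C. Kroer and R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606.

[Banerjee et al., 2024] D. Banerjee, A. Erera and A. Toriello. On linear threshold policies for continuous-time dynamic yield management. arXiv:2403.11443.

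[Chen and Farias, 2013] Y. Chen and V. F. Farias. Simple policies for dynamic pricing with imperfect forecasts. *Operations Research*, 61(3):612–624.

[Dervovic et al., 2021] D. Dervovic, P. Hassanzadeh, S. Assefa and P. Reddy. Non-parametric stochastic sequential assignment with random arrival times. *IJCAI*. arXiv:2106.04944.

[Dütting and Kesselheim, 2019] P. Dütting and T. Kesselheim. Posted pricing and prophet inequalities with inaccurate priors. *ACM EC*.

[Hodge, 2008] D. J. Hodge. PhD thesis, as described in [Banerjee et al., 2024].

[Maglaras and Meissner, 2006] C. Maglaras and J. Meissner. Dynamic pricing strategies for multiproduct revenue management problems. *M&SOM*, 8(2):136–148.

---

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Lemma 1

Since $\phi$ is Lipschitz, (1) has a unique solution. The chain rule $w_k'=-q_ky_k'$ holds almost everywhere. Indeed, both sides vanish where $y_k'=0$, and elsewhere $y_k$ meets the kinks of $\phi$ only countably often. Thus

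$$y_k''=-q_ky_k'+q_{k-1}y_{k-1}',$$

with the last term absent for $k=1$. Initially $y_1'(0)=\mu$ and $y_k'(0)=0$ for $k\ge2$. Induction on $k$ gives, for $s>0$, that $y_k'>0$, hence $w_k>w_{k-1}\ge0$ and $q_k>0$. The monotonicity and concavity statements follow.

The reward collected so far plus $\Psi_{Z(s)}(s)$ starts at $\Psi_n(\Lambda)$ and ends at the total reward. Its drift as $s$ decreases is the integrand of (2), which proves (2).

For $c=1$, $\Psi=V$ and an arbitrary policy, the drift is at most $\phi(y_Z)-w_Z=0$, with equality for the critical curves. So $r^\star(1)=V_n(\Lambda)$, and a change of time gives the formula for $r^\star(c)$. ∎

### A.2 Proof of Theorem 1

Put $a=1/K$ and

$$\theta(s)=\int_0^s\frac{(1-c)_+}{1-a}\le s,\qquad \Psi_k(s)=V_k(s)-(1-a)V_k(\theta(s)).$$

Then $\Psi_k-\Psi_{k-1}\le y_k$. Since $w_k$ is nonincreasing,

$$\Psi_k'(s)=w_k(s)-(1-c)_+w_k(\theta(s))\le c\,w_k(s).$$

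Hence (2) gives $r(c)\ge\Psi_n(\Lambda)$.

Pointwise, $c\le\theta'+K(1-\theta')$. Writing $\theta=\theta(\Lambda)$ and using concavity,

$$r^\star(c)\le V_n\big(\theta+K(\Lambda-\theta)\big)\le V_n(\theta)+K\big(V_n(\Lambda)-V_n(\theta)\big)=K\Psi_n(\Lambda).\qquad∎$$

### A.3 Proof of Theorem 2

**Reduction to two parameters.** Put $\ell(s)=\int_s^\Lambda q_1$, $C(s)=\int_s^\Lambda cq_1$ and $w=w_1(\Lambda)$. Then $w_1(s)=we^{\ell(s)}$, and the worker is free at time $s$ with probability $e^{-C(s)}$. Equation (2) with $\Psi=V$, and the tangent to $V_1$ at $\Lambda$, give

$$r(c)=w\int_0^\Lambda\big[e^\ell+(c-1)e^{\ell-C}\big]ds,\qquad r^\star(c)\le w\int_0^\Lambda\big[e^\ell+c-1\big]ds.$$

As $1/q_1$ is nondecreasing, there is a finite positive measure $\omega$ on $[0,\Lambda)$ with $q_1(s)\,\omega([0,s])=1$ almost everywhere. Insert this factor and exchange the integrals:

$$r(c)=w\int(e^\ell-e^{\ell-C})\,d\omega,\qquad r^\star(c)\le w\int(e^\ell-1+C-\ell)\,d\omega.$$

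Let $\gamma=C/\ell\in[1/K,K]$ and $\chi(z)=ze^{-z}$. Let $U$ have density $Ce^{Ct}/(e^C-1)$ on $[0,1]$. The identity $e^{-d}-1+d=d^2e^{-d}\int_0^1te^{td}\,dt$, with $d=C-\ell$, shows that the ratio of the integrands is

$$\frac{e^\ell-1+C-\ell}{e^\ell-e^{\ell-C}}=1+\frac{(\gamma-1)^2}{\gamma}\Phi(C,\ell),\qquad \Phi(C,\ell):=\mathbb E\chi(\ell U). \tag{4}$$

**The worst ratio $\gamma$.** Define $\psi(\gamma)=\max_{\ell>0}\Phi(\gamma\ell,\ell)$. Since $\mathbb P[U\le t]\le t$, the function $\Phi$ tends to zero uniformly in $C$ as $\ell\to0$ or $\ell\to\infty$. So the maximum is attained and $\psi$ is locally Lipschitz. At a maximiser, $\gamma\,\partial_C\Phi+\partial_\ell\Phi=0$, and $\psi'=\ell\,\partial_C\Phi$ wherever $\psi'$ exists.

Differentiation and integration by parts give

$$\partial_\ell\Phi=\mathbb E[U\chi'(\ell U)],\qquad \partial_C\Phi=\operatorname{Cov}(U,\chi(\ell U))=\ell\,\mathbb E[g(U)\chi'(\ell U)],$$

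where

$$g(t)=\frac1C\left(\frac{1-e^{-Ct}}{1-e^{-C}}-t\right).$$

This function is concave and vanishes at $0$ and $1$, so $g(t)/t$ is nonnegative and nonincreasing. Also $\chi'(\ell t)$ has the sign of $1-\ell t$. With $t_0=\min\{1,1/\ell\}$ it follows that

$$\partial_C\Phi\ge\frac{\ell g(t_0)}{t_0}\,\partial_\ell\Phi.$$

At a maximiser this forces $\partial_C\Phi\ge0$, so $\psi$ is nondecreasing. Therefore (4) is at most $1+\psi(K)(K-1)^2/K$, which equals $1/\rho_1(K)$ by (4) with $C=K\ell$.

Furthermore, $\psi(1)\ge\Phi(1.6,1.6)=1.28/(e^{1.6}-1)>0.32$. Since $\chi\le1/e$ and $\Phi(K,1)\to1/e$, we have $\psi(K)\to1/e$.

**Sharpness.** We use a rare large value, as is customary for prophet inequalities. Fix $\ell$ and put $\Lambda=\ell$ and $b=1/(e^\ell-1)$. Let $X=1+b/\epsilon$ with probability $\epsilon$, and $X=1$ otherwise.

For $s<\ell$ we have $y_1(s)=(1+b)(1-e^{-s})<1$. The first job is accepted, so $r(K)=(1+b)(1-e^{-K\ell})$. For $s\ge\ell$ we have $y_1'=b-\epsilon(y_1-1)$, so $r^\star(K)=y_1(K\ell)\to1+b(K-1)\ell$ as $\epsilon\to0$. The ratio tends to the expression minimised in the theorem. ∎

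### A.4 Proof of Theorem 3

Put $w_k=0$ for $k\le0$, and let $\Pi(m)$ denote a Poisson variable with mean $m$.

**Claim 1.** *Let $x>0$ and $\overline F(x)\le\nu\le\overline F(x-)$. Both $f_k=(w_k-\phi(x))_+$ and $f_k=(\phi(x)-w_k)_+$ satisfy $f_k(s+t)\le\mathbb Ef_{k-\Pi(\nu t)}(s)$ for all $s,t\ge0$.*

*Proof.* For $k\ge1$, we have $q_k\ge\nu$ when $w_k>\phi(x)$, and $q_k\le\nu$ when $w_k<\phi(x)$. In either case Lemma 1 gives $f_k'\le\nu(f_{k-1}-f_k)$ almost everywhere on $\{f_k>0\}$. The same holds almost everywhere on $\{f_k=0\}$, where $f_k'=0$, and trivially for $k\le0$. Hence $v\mapsto\mathbb Ef_{k-\Pi(\nu(t-v))}(s+v)$ is nonincreasing on $[0,t]$. ∎

Write $p=\overline F(x)$ and $P=\overline F(x-)$. Starting Claim 1 at time zero gives

$$(w_k(s)-\phi(x))_+\le\mu\,\mathbb P[\Pi(Ps)<k],\qquad(\phi(x)-w_k(s))_+\le\mu\,\mathbb P[\Pi(ps)\ge k]. \tag{5}$$

For $\kappa>0$ put $h(\nu)=\kappa\ln(\kappa/\nu)-\kappa+\nu$. For integers $m\to\infty$ and $t=m/\kappa$, Stirling's formula gives $\mathbb P[\Pi(\nu t)=m]=e^{-th(\nu)+o(t)}$. Also

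$$h(\nu_2)-h(\nu_1)=\big(L(\nu_1,\nu_2)-\kappa\big)\ln(\nu_2/\nu_1). \tag{6}$$

**Lower bound.** Let $0<\kappa<L(p,P)$. Choose $x'>x$ so that $\nu=\overline F(x')>0$ and $\kappa<L(\nu,P)$. Fix $m$ large enough that

$$a:=\mathbb P[\Pi(\nu t)\ge m]>b:=e^{-th(P)}.$$

This is possible by (6) if $\nu<\kappa$. Otherwise $a$ stays bounded away from zero while $b\to0$.

Put $\eta=\phi(x)-\phi(x')>0$ and

$$d_k=\min\{\eta,\phi(x)-w_k\}=\eta-(w_k-\phi(x'))_+,$$

which is nonincreasing in $k$. Let $D_i=d_{im}(s_0+it)$, so that $D_0=\eta$. Claim 1 at $x'$ and (5) give

$$D_{i+1}\ge aD_i-\mu\,\mathbb P[\Pi(P(s_0+it))<(i+1)m]\ge aD_i-\epsilon b^i.$$

The last step is Chernoff's bound, with $\epsilon=\mu(P/\kappa)^me^{-(P-\kappa)s_0}$. Thus $D_i\ge a^i(\eta-\epsilon/(a-b))$, which is positive for all $i$ once $s_0$ is large. This means $y_{im}(s_0+it)>x$ for all $i\ge1$. As $N_x$ is nondecreasing, $\liminf N_x(s)/s\ge\kappa$.

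**Upper bound.** Let $\kappa>L(p,P)$. Choose $x'\in(0,x)$ so that $\nu=\overline F(x')$ satisfies $\kappa>L(p,\nu)$. As before, fix $m$ with

$$a:=\mathbb P[\Pi(\nu t)\le m]>b:=e^{-th(p)}.$$

Put $\eta=\phi(x')-\phi(x)>0$ and

$$d_k=\min\{\eta,w_k-\phi(x)\}=\eta-(\phi(x')-w_k)_+,$$

which is nondecreasing in $k$. Let $D_i=d_{k_0+im}(it)$ with $k_0\ge1$, so that $D_0=\eta$. Then

$$D_{i+1}\ge aD_i-\mu\,\mathbb P[\Pi(pit+\nu t)\ge k_0+(i+1)m]\ge aD_i-\epsilon b^i,$$

with $\epsilon=\mu(p/\kappa)^{k_0+m}e^{\nu t(\kappa/p-1)}$. For large $k_0$, every $D_i$ is positive. Hence $y_{k_0+im}(it)<x$ for all $i$, and $\limsup N_x(s)/s\le\kappa$. ∎

### A.5 Proof of Lemma 2

Pass to a subsequence on which $q_{k_i}(s_i)\to u$. Let $p\ne u$ be a positive value of $\overline F$ on $[0,\infty)$. Take $u'$ strictly between $p$ and $u$, and put $x=\min\{z\ge0:\overline F(z)\le u'\}$. Then $x>0$ and $\overline F(x)\le u'\le\overline F(x-)$.

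*Case i. $p<u$.* Here $\overline F(x)\ge p$, and eventually $y_{k_i}(s_i)<x$, so $k_i>N_x(s_i)$. Theorem 3 gives $\kappa\ge L(p,u')$.

*Case ii. $p>u$.* Here $\overline F(x-)\le p$, and eventually $y_{k_i}(s_i)\ge x$. Thus $\overline F(x)\ge q_{k_i}(s_i)>0$ and $k_i\le N_x(s_i)$. Theorem 3 gives $\kappa\le L(u',p)$.

Let $u'\to u$. The second case excludes $u=0$, so $u\in S$. By (6), both cases give $u-\kappa\ln u\le p-\kappa\ln p$. The positive values of $\overline F$ are dense in $S$, so $u$ is a minimiser. ∎

### A.6 Proof of Lemma 3

Replacing $s,\sigma,S$ by $Qs,Q\sigma,S/Q$, we may assume $Q=1\in S$. Put

$$\alpha=K^{-1/(K-1)},\qquad\beta=\alpha/K,\qquad D=\alpha-\beta=1-\rho_\infty(K).$$

Since $\ln K/(K-1)\ge1/K\ge\ln(1+1/K)$, we have $\alpha+\beta\le1$.

**Excursions.** The path $k(s)$ is strictly increasing where it is positive, so we use $k\in[0,1]$ as the variable. Let $s(k)$ be the least $s$ at which the path is at least $k$, and put $v(k)=\sigma(s(k))$. Both functions vanish at $0$, may jump there, and are locally Lipschitz on $(0,1]$. Their increments satisfy

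$$\Delta s/K\le\Delta v\le K\Delta s, \tag{7}$$

and $v'=1/u$ almost everywhere on $\{s>0\}$.

An *excursion* is a component of $\{k\in(0,1]:s(k)\ne k\}$, with endpoints $A<B$. Always $s(A)=A$. We call it *closed* if $s(B)=B$, which can fail only when $B=1$. There are two types:

- A *rejecting* excursion has $s>k$. Its size is $(v(B)-v(A)-(B-A))/D$. It is *long* if $A<\alpha B$.
- A *wasteful* excursion has $s<k$. Its size is $(B-A-(v(B)-v(A)))/D$. It is *long* if $A<\beta B$.

Other excursions are *short*. Sizes are nonnegative, because $u^\pm$ are monotone and $u^\pm(1)=1$.

Let $R$ and $W$ be the total sizes of the rejecting and wasteful excursions. As $v'=1$ almost everywhere on $\{s=k\}$,

$$G=1-DW,\qquad \sigma(\tau)=G+DR.$$

It therefore suffices to prove that

$$W\le1\quad\text{or}\quad G\ge(1-D)R. \tag{8}$$

**Claim 2.** *Let $A>0$ and $A\le k\le B$. In a rejecting excursion, $v(k)-v(A)\le A((k/A)^K-1)/K$. In a wasteful excursion, $v(k)-v(A)\ge KA((k/A)^{1/K}-1)$.*

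*Proof.* Put $\gamma=1/K$ in the first case and $\gamma=K$ in the second. Define

$$\kappa=\frac{k}{A+(v(k)-v(A))/\gamma},\qquad\xi=\frac{\gamma}{\gamma-1}\ln\kappa,\qquad t=\ln\frac kA.$$

In both cases the claim is equivalent to $\xi\le t$.

In the first case (7) gives $\kappa\le k/s\le1$, so $u\ge u^-(\kappa)$, and we put $z=u^-(\kappa)/\kappa$. In the second it gives $\kappa\ge k/s\ge1$, so $u\le u^+(\kappa)$, and we put $z=u^+(\kappa)/\kappa$. Either way $\xi\ge0$, $z$ is a locally bounded function of $\xi$, and almost everywhere

$$\frac{d\xi}{dt}=\frac{\gamma-\kappa/u}{\gamma-1}\le\frac{\gamma-1/z}{\gamma-1}.$$

Define

$$\Theta(\xi)=\int_0^\xi\left(\frac{\gamma-z(\zeta)}{\gamma-1}\right)_+d\zeta.$$

Since $(\gamma-z)(\gamma-1/z)\le(\gamma-1)^2$, we have $d\Theta/dt\le1$. As $\xi=0$ when $t=0$, it follows that $\Theta\le t$.

Finally, let $j(\kappa)=\min_{p\in S}\{p/\kappa-1-\ln(p/\kappa)\}$. This function is nonnegative and locally Lipschitz, with $j(1)=0$. By the envelope theorem, $\kappa j'(\kappa)=1-z$ almost everywhere. Dropping the positive part in $\Theta$ gives

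$$t\ge\Theta(\xi)\ge\xi+\frac{\gamma}{(\gamma-1)^2}\,j(\kappa)\ge\xi.\qquad∎$$

**Claim 3.** *The size $E$ of an excursion satisfies the following bounds.*

| | Short | Long and closed |
|---|---|---|
| Rejecting | $(1-\alpha)E\le B-A$ | $\beta E\le B-\frac{1-\beta}{\alpha}A$ |
| Wasteful | $(1-\beta)E\le B-A$ | $\alpha E\le B-\frac{1-\alpha}{\beta}A$ |

*Proof.* By Claim 2, the part $[A,k]$ contributes at most $kf(A/k)$ to $DE$, where for the two types respectively

$$f(x)=\frac{x^{1-K}-x}{K}-(1-x),\qquad f(x)=1-x-K(x^{1-1/K}-x).$$

Both functions are convex and vanish at $1$. The first equals $D$ at $\alpha$, and the second equals $D$ at $\beta$. Bounding each by its chord proves the short cases.

Split a long closed rejecting excursion at $k=A/\alpha$. The first part, which is empty if $A=0$, contributes at most $Dk$. By (7), $v(B)-v(k)\le K(B-s(k))\le K(B-k)$. Thus $DE\le Dk+(K-1)(B-k)$, which is the stated bound because $K-1=D/\beta$.

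Split a long closed wasteful excursion at $k=A/\beta$. Now $v(B)-v(k)\ge(B-k)/K$. Thus $DE\le Dk+(1-1/K)(B-k)$, which is the stated bound because $1-1/K=D/\alpha$. ∎

**Summing the excursions.** Since $\alpha+\beta\le1$, every closed rejecting excursion has $\beta E\le B-A$, and every closed wasteful one has $\alpha E\le B-A$. For any left endpoint $A$, the totals $R_A,W_A$ over the excursions inside $[0,A]$ therefore satisfy

$$\beta R_A+\alpha W_A\le A. \tag{9}$$

*Case i. Some long excursion is not closed.* It has the form $(A,1]$. If it is rejecting, (9) gives $\alpha W\le A<\alpha$, and (8) holds.

If it is wasteful, then $R=R_A$ and $A<\beta$. Claim 2 gives

$$v(1)-v(A)\ge K(A^{1-1/K}-A)\ge\frac{1-\alpha}{\beta}A,$$

which is also true for $A=0$. By (9) and $D\le\alpha$,

$$G\ge A-DW_A+\frac{1-\alpha}{\beta}A\ge\beta R+(1-\alpha)R=(1-D)R.$$

*Case ii. Every long excursion is closed.* We show that

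$$(1-\alpha)R+\alpha W\le1\quad\text{or}\quad\beta R+(1-\beta)W\le1. \tag{10}$$

A short excursion contributes at most its length to either left-hand side. So (10) holds if there is no long excursion.

Otherwise take the long excursion $(A,B)$ with the largest $B$. It exists because each long excursion has length at least $(1-\alpha)B$. The excursions beyond $B$ are short and contribute at most $1-B$.

If $(A,B)$ is wasteful, (9) gives $(1-\alpha)R_A+\alpha W_A\le\frac{1-\alpha}{\beta}A$. Adding its bound from Claim 3 proves the first inequality of (10). If it is rejecting, (9) gives $\beta R_A+(1-\beta)W_A\le\frac{1-\beta}{\alpha}A$, and Claim 3 proves the second.

Now suppose $W>1$. Since $D\le\alpha\le1-\beta$, either inequality of (10) implies

$$R\le1-\frac{\alpha}{1-\alpha}(W-1)\le1-\frac{D}{1-D}(W-1)=\frac{G}{1-D}.$$

This proves (8). ∎

### A.7 Proof of Theorem 4

**Part i.** Fix $x\ge0$ with $Q=\overline F(x)>0$. Let $H_n(x)$ count the jobs with value above $x$, and let $G_n(x)$ count those among them that are accepted. With $q_0=0$, define

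$$k_n(s)=\frac{Z(ns)}n,\qquad u_n(s)=q_{Z(ns)}(ns),\qquad\sigma_n(s)=\int_0^sc_n(nt)\,dt.$$

Consider the running counts of acceptances, of acceptances above $x$ and of arrivals above $x$. After compensation, each is a martingale with variance at most $K\tau n$. By Doob's inequality, there is an event $\mathcal E_n$ of probability $1-O(n^{-1/2})$ on which

$$1-k_n(s)-\int_s^\tau u_n\,d\sigma_n,\qquad \frac{G_n}{n}-\int_0^\tau\min\{u_n,Q\}\,d\sigma_n,\qquad\frac{H_n}{n}-Q\sigma_n(\tau)$$

are all at most $n^{-1/4}$ in absolute value, the first uniformly in $s$.

Choose any sequence of outcomes from the events $\mathcal E_n$. Every subsequence has a further subsequence along which $\sigma_n'$ and $u_n\sigma_n'$ converge weak-star in $L^\infty$. Along it, $\sigma_n\to\sigma$ and $k_n\to k$ uniformly, and the two weak limits are $\sigma'$ and $k'$.

Where $s>0$ and $k(s)>0$, Lemma 2 places all limit points of $u_n(s)$ in $[u^-(k/s),u^+(k/s)]$. By dominated convergence, the distance from $u_n$ to this interval tends to zero in $L^1(\{k>0\})$. So $(k,\sigma)$ is a fluid path.

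For $s>0$, the same lemma gives $\min\{u_n,Q\}\to Q$ on $\{k\ge Qs\}$ and $(u_n-Q)_+\to0$ on $\{k<Qs\}$. Where $k(s)=0$, the latter follows because $q_k$ is nondecreasing in $k$. Hence $G_n/n\to G$ and $H_n/n\to Q\sigma(\tau)$.

The outcomes were arbitrary, so Lemma 3 implies

$$\frac1n\,\mathbb E\big(\rho_\infty(K)\min\{n,H_n(x)\}-G_n(x)\big)_+\longrightarrow0.$$

The left-hand side is at most $K\tau\overline F(x)$, which is integrable in $x$. Also

$$r(c_n)=\int_0^\infty\mathbb EG_n(x)\,dx,\qquad r^{\rm off}(c_n)=\int_0^\infty\mathbb E\min\{n,H_n(x)\}\,dx.$$

Dominated convergence gives $r(c_n)\ge\rho_\infty(K)\,r^{\rm off}(c_n)-o(n)$. Finally, $H_n(x)\ge nQ\tau/K-n^{3/4}$ on $\mathcal E_n$, so $\liminf r^{\rm off}(c_n)/n>0$. This proves part i.

**Part ii.** If $F$ is atomless, then $S=(0,1]$ and the fluid equation is $k'=c\min\{1,k/s\}$. For $\tau\ge1$, and for every $\tau$ when $c=1$, its unique solution with $k(\tau)=1$ has

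$$u(s)=\min\{1,\ \tau^{-1}(s/\tau)^{c-1}\}.$$

The argument above now shows that $\mathbb EG_n(x)/n$ converges to

$$\int_0^\tau c\min\{u,Q\}\,ds=\int_0^1\min\{c\tau Q,\ ct^{c-1}\}\,dt.$$

Integrating over $x$, we find that $r(c)/n$ converges to the numerator of (3). By Lemma 1, $r^\star(c)$ is the unshifted reward with $\tau$ replaced by $c\tau$. The same formula therefore gives the denominator.

Let $\tau\ge K$ and $c\in\{K,1/K\}$. Let $F$ spread mass $1/(c\tau)$ uniformly on $[1,1+\epsilon]$ and the remaining mass uniformly on $[0,\epsilon]$. As $\epsilon\to0$, (3) tends to $\int_0^1\min\{1,ct^{c-1}\}\,dt$. The two terms of the minimum cross at $t=\alpha$ when $c=K$, and at $t=\beta$ when $c=1/K$. In both cases the integral equals $1-\alpha+\beta=\rho_\infty(K)$. By part i, no distribution gives a smaller limit. ∎
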